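# A short proof of the Burke–Qian superlinear convergence theorems for BFGS and restarted Broyden updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Qian studied secant updating in the variable metric proximal point algorithm for a maximal monotone operator $T$ on $\mathbb R^n$. We give short, self-contained proofs that linear convergence of this algorithm is in fact superlinear. We assume that $T^{-1}$ satisfies a quadratic growth condition at the origin, with derivative $J$, that the proximal parameter is eventually a constant larger than $\|J\|$, and that the relative errors are square summable. The result holds for the BFGS update when $J$ is symmetric, and for the Broyden update when a breakdown is followed by a restart from the identity. The original proof uses this restart, although the original statement skips the update instead; an example shows that the version with skipping is false. We also give a short proof of the companion theorem on the Chen–Fukushima algorithm.

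**Key words.** maximal monotone operator – proximal point algorithm – BFGS update – Broyden update – superlinear convergence

## 1. Introduction

In [2], Burke and Qian proposed the variable metric proximal point algorithm (VMPPA) for the inclusion $0\in T(z)$, with $T$ maximal monotone. The main results of their sequel [3, Theorems 1 and 2] assume linear convergence and quadratic growth of $T^{-1}$, and conclude that BFGS and Broyden updating give superlinear convergence with bounded matrices. The proofs combine five lemmas with two substantial outside results: the theorem of Byrd and Nocedal on BFGS matrices [4], and a version [2, Theorem 7.2] of the Dennis–Moré characterization [6]. Our purpose is to replace all of this by a brief direct argument.

In [4], Byrd and Nocedal introduced the potential $\psi(B)=\operatorname{tr}B-\ln\det B$. The standard analysis [15, Sect. 6.4] expresses its change through an angle and three Rayleigh-type quotients, estimates these separately, and then reassembles them into the Dennis–Moré condition. The potential also underlies the work of Griewank [8] under weaker smoothness and the explicit rates in [9, 16].

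We use the same potential, but complete a square. Suppose the target matrix is the identity. Write the update as $B_+=B-aa^T+bb^T$ and put $c=s/\sqrt{y^Ts}$. One application of $\ln t\le t-1$ gives

$$\psi(B_+)-\psi(B)\le\|b-c\|^2-\|a-c\|^2 . \tag{1}$$

The first term on the right is the squared error in the secant data, and the second measures the error of $B$ along the step. Summing (1) bounds the matrices and their inverses and shows that $B_{k+1}-B_k\to0$. The secant equation then gives superlinear convergence at once.

We have not seen (1) elsewhere. The closest calculation we know is due to Kumada, Marumo and Takeda [11, Lemma 2]. In order to optimize over $y$, they split the change in $\psi$ into its value for exact data and two nonnegative remainders.

For Broyden's update, the counterpart of (1) is the classical Pythagorean identity for the Frobenius norm [1], [7, Sect. 8.2]. We scale it as Lin, Ye and Zhang do [12], and keep it in matrix form so that it also controls restarts. The passage from $B_{k+1}-B_k\to0$ to superlinear convergence is classical as well [1, 6], and our linearization of the iteration follows [3, Lemma 3].

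The short proofs need less than the original ones. Square summable errors replace summable errors, and $\lambda>\|J\|$ replaces $\lambda>2\|J\|$ and $\lambda>3\|J\|$. Two points concerning [3, Theorem 2] require care.

* The rule printed in [3] sets $H_{k+1}=H_k$ when Broyden's formula breaks down, whereas the proof there uses $H_{k+1}=I$. We prove the theorem for the latter rule and show that it fails for the former.
* The bound on $\|H_k\|$ is derived in [3] only for runs with a late restart. We obtain it for all runs by comparing a trace with a determinant.

Section 2 recalls the algorithm. Section 3 states and proves the two theorems and gives the example. Section 4, which is not needed for the main results, treats the Chen–Fukushima algorithm.

We use the Euclidean norm, the induced matrix norm, and the Frobenius norm $\|\cdot\|_F$. The notation $\alpha_k\asymp\beta_k$ means $\alpha_k=O(\beta_k)$ and $\beta_k=O(\alpha_k)$. A sequence of numbers, vectors or matrices is *in $\ell^2$* if its norms are square summable from some index on.

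## 2. The variable metric proximal point algorithm

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone and let $\lambda>0$. By Minty's theorem [13], the map $D_\lambda=(I+\lambda T)^{-1}-I$ is single-valued and defined everywhere. Its definition says that

$$z+D_\lambda(z)\in T^{-1}\big(-D_\lambda(z)/\lambda\big). \tag{2}$$

If $0\in T(\bar z)$, monotonicity gives $(z+D_\lambda(z)-\bar z)^TD_\lambda(z)\le0$, and hence

$$\|D_\lambda(z)\|\le\|z-\bar z\|. \tag{3}$$

**The VMPPA.** Given $z^k$, a matrix $H_k$ and $\lambda_k>0$, set $z^{k+1}=z^k+H_kw^k$, where

$$\|w^k-D_{\lambda_k}(z^k)\|\le\delta_k\|w^k\|. \tag{$\mathcal L$}$$

Throughout, $s^k=z^{k+1}-z^k$ and $y^k=w^k-w^{k+1}$.

## 3. Matrix secant updating

### 3.1. Statement of updates and convergence results

In the following formulas $s=s^k$, $y=y^k$ and $B_k=H_k^{-1}$.

**Symmetric updating (BFGS).** Let $H_0$ be symmetric positive definite. If $y^Ts\le0$, put $H_{k+1}=H_k$. Otherwise put

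$$H_{k+1}=\Big(I-\frac{sy^T}{y^Ts}\Big)H_k\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.$$

This matrix is again symmetric positive definite, and by the Sherman–Morrison–Woodbury formula its inverse is

$$B_{k+1}=B_k-\frac{B_kss^TB_k}{s^TB_ks}+\frac{yy^T}{y^Ts}. \tag{4}$$

**Nonsymmetric updating (Broyden).** Let $H_0=I$. If $s^TH_ky=0$, *restart* with $H_{k+1}=I$. Otherwise put

$$H_{k+1}=H_k+\frac{(s-H_ky)s^TH_k}{s^TH_ky}. \tag{5}$$

For $s\ne0$, the matrix

$$B_k^+=B_k+\frac{(y-B_ks)s^T}{s^Ts} \tag{6}$$

has determinant $(s^TH_ky/s^Ts)\det B_k$. Thus a restart occurs exactly when $B_k^+$ is singular, and otherwise $B_{k+1}=B_k^+$ by the Sherman–Morrison formula.

Both (4) and (6) produce a matrix that maps $s$ to $y$. Our hypotheses are as follows.

* **(H1)** (Quadratic growth.) $T^{-1}(0)=\{\bar z\}$, and there is a matrix $J$ such that $x-\bar z-Jv=O(\|v\|^2)$ as $v\to0$, uniformly in $x\in T^{-1}(v)$.
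* **(H2)** $(\mathcal L)$ holds for all $k$, and $\sum_k\delta_k^2<\infty$.
* **(H3)** For some $\theta<1$ and all large $k$, $\;0<\|z^{k+1}-\bar z\|\le\theta\|z^k-\bar z\|$.
* **(H4)** $\lambda_k=\lambda>\|J\|$ for all large $k$.

These follow from the hypotheses of [3], where finite termination is tacitly excluded. Write $e^k=z^k-\bar z$ and $q_k=\|e^{k+1}\|/\|e^k\|$.

**Theorem 1 (Symmetric updating).** *Let the VMPPA use symmetric updating, let (H1)–(H4) hold, and let $J$ be symmetric. Then*

1. *for all large $k$, $(y^k)^Ts^k>0$ and the matrices $B_k=H_k^{-1}$ satisfy (4);*
2. *$\{\|H_k\|\}$ and $\{\|H_k^{-1}\|\}$ are bounded;*
3. *$\{q_k\}\in\ell^2$, so that $z^k\to\bar z$ superlinearly.*

**Theorem 2 (Nonsymmetric updating).** *Let the VMPPA use nonsymmetric updating with restarts, and let (H1)–(H4) hold. Then*

1. *for all large $k$, $(s^k)^TH_ky^k\ne0$ and $H_{k+1}$ is given by (5);*
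2. *$\{\|H_k\|\}$ and $\{\|H_k^{-1}\|\}$ are bounded;*
3. *$\{q_k\}\in\ell^2$, so that $z^k\to\bar z$ superlinearly.*

### 3.2. Convergence proofs

Put $D=D_\lambda$ and $K=I+J/\lambda$. By (H4), $K$ is invertible, and it is positive definite when $J$ is symmetric. Let $G=K^{-1}$. Substituting (2) into (H1) gives

$$z-\bar z+KD(z)=O(\|D(z)\|^2)\qquad\text{as }D(z)\to0. \tag{7}$$

The first lemma does not depend on how $z^{k+1}$ is obtained from $z^k$.

**Lemma 1.** *Assume (H1), (H2), (H4) and $z^k\to\bar z$. Put $\varepsilon_k=\delta_k+\|e^k\|$.*

(a) *$r^k:=e^k+Kw^k=O(\varepsilon_k\|e^k\|)$, and $\|w^k\|\asymp\|e^k\|$.*

*If (H3) also holds, then:*

(b) *$\|s^k\|\asymp\|e^k\|$, and $\{(y^k-Gs^k)/\|s^k\|\}\in\ell^2$.*

(c) *If $B_ks^k=w^k$ and $B_{k+1}s^k=y^k$ for all large $k$, then $q_k=O(\|B_{k+1}-B_k\|)$.*

*Proof.* (a) By $(\mathcal L)$ and (3), $(1-\delta_k)\|w^k\|\le\|D(z^k)\|\le\|e^k\|$. Hence (7) gives

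$$r^k=K\big(w^k-D(z^k)\big)+O(\|e^k\|^2)=O(\varepsilon_k\|e^k\|).$$

Since $\varepsilon_k\to0$ and $K$ is invertible, $\|w^k\|\asymp\|e^k\|$.

(b) By (H3), $(1-\theta)\|e^k\|\le\|s^k\|\le2\|e^k\|$ for large $k$, and $\{\varepsilon_k\}\in\ell^2$. Moreover,

$$Ky^k-s^k=r^k-r^{k+1}=O\big((\varepsilon_k+\varepsilon_{k+1})\|s^k\|\big).$$

(c) We have $w^{k+1}=w^k-y^k=(B_k-B_{k+1})s^k$, while $\|w^{k+1}\|\asymp\|e^{k+1}\|$ and $\|s^k\|\asymp\|e^k\|$. ∎

**Lemma 2.** *Let $G=K^{-1}$ be symmetric positive definite, and let $s^k,y^k$ be any vectors with $s^k\neq0$ for large $k$ and $\{(y^k-Gs^k)/\|s^k\|\}\in\ell^2$. Under symmetric updating, $(y^k)^Ts^k>0$ for large $k$, the sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\{B_{k+1}-B_k\}\in\ell^2$.*

*Proof.* We drop the index from vectors. Since $y^Ts=s^TGs+o(\|s\|^2)$, for large $k$ the number $y^Ts$ is positive and comparable to $\|s\|^2$. Put

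$$a=\frac{B_ks}{\sqrt{s^TB_ks}},\qquad b=\frac{y}{\sqrt{y^Ts}},\qquad c=\frac{Gs}{\sqrt{y^Ts}},\qquad t=\sqrt{\frac{s^TB_ks}{y^Ts}}.$$

Then $B_{k+1}=B_k-aa^T+bb^T$, $a^TKc=t$ and $b^TKc=1$. Also $a^TH_ka=1$ and $a^TH_kb=1/t$, so

$$\frac{\det B_{k+1}}{\det B_k}=(1-a^TH_ka)(1+b^TH_kb)+(a^TH_kb)^2=t^{-2}.$$

Write $|x|^2=x^TKx$ and $\psi_k=\operatorname{tr}(KB_k)-\ln\det(KB_k)$. Since $\ln t\le t-1=(a-b)^TKc$,

$$\psi_{k+1}-\psi_k=|b|^2-|a|^2+2\ln t\le|b-c|^2-|a-c|^2. \tag{8}$$

Now $\psi_k$ is the sum of the positive numbers $\mu-\ln\mu$ over the eigenvalues $\mu$ of $K^{1/2}B_kK^{1/2}$, and $\{b-c\}\in\ell^2$ by hypothesis. Summing (8) therefore shows that $\{\psi_k\}$ is bounded and that $\{a-c\}\in\ell^2$.

The first conclusion keeps the eigenvalues in a compact subset of $(0,\infty)$, which bounds $B_k$ and $B_k^{-1}$. The second gives $\{b-a\}\in\ell^2$. As $c$ is bounded, so are $a$ and $b$. Hence $B_{k+1}-B_k=(b-a)b^T+a(b-a)^T$ is in $\ell^2$. ∎

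*Proof of Theorem 1.* By Lemma 1(b), Lemma 2 applies. It gives parts 1 and 2, and with Lemma 1(c) it gives part 3. ∎

*Proof of Theorem 2.* For large $k$ put

$$E_k=KB_k-I,\qquad u^k=\frac{s^k}{\|s^k\|},\qquad a^k=E_ku^k,\qquad b^k=\frac{Ky^k-s^k}{\|s^k\|}.$$

By Lemma 1(b), $\{b^k\}\in\ell^2$. By (6), the matrix $E_k^+=KB_k^+-I$ equals $E_k(I-u^k(u^k)^T)+b^k(u^k)^T$. Therefore

$$E_k^+(E_k^+)^T=E_kE_k^T-a^k(a^k)^T+b^k(b^k)^T. \tag{9}$$

*Part 1.* By (9), $\|E_k^+\|^2\le\|E_k\|^2+\|b^k\|^2$. Suppose a restart gives $H_m=I$, with $m$ so large that $\sum_{k\ge m}\|b^k\|^2<1-\|J/\lambda\|^2$. Then $E_m=J/\lambda$. Induction on $k\ge m$ shows that

$$\|E_k^+\|^2\le\|J/\lambda\|^2+\sum_{i=m}^k\|b^i\|^2<1,$$

so that $KB_k^+=I+E_k^+$ is invertible and $E_{k+1}=E_k^+$. No further restart occurs, and so the number of restarts is finite.

*Part 3.* For large $k$, the trace of (9) now reads

$$\|E_{k+1}\|_F^2+\|a^k\|^2=\|E_k\|_F^2+\|b^k\|^2.$$

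Summing shows that $\{E_k\}$ is bounded and $\{a^k\}\in\ell^2$. Thus $B_{k+1}-B_k=G(b^k-a^k)(u^k)^T$ is in $\ell^2$, and Lemma 1(c) applies.

*Part 2.* The matrices $B_k=G(I+E_k)$ are bounded, so by Cramer's rule it suffices to bound $\det H_k$. Put $v^k=s^{k+1}/\|s^k\|$ and $\gamma_k=(u^k)^Tv^k$. Both are $O(q_k)$, hence in $\ell^2$. Since $y^k-B_ks^k=-w^{k+1}=-B_{k+1}s^{k+1}$, formula (6) takes the well-known product form (cf. [10, Chap. 7])

$$B_k=B_{k+1}\big(I+v^k(u^k)^T\big).$$

Take determinants, and also take traces after multiplying by $K$. This gives

$$\det H_{k+1}=(1+\gamma_k)\det H_k,\qquad \operatorname{tr}E_k-\operatorname{tr}E_{k+1}=\gamma_k+\|v^k\|\,(u^k)^Ta^{k+1}.$$

In the second identity the left side telescopes, and the last term is summable by the Cauchy–Schwarz inequality. Hence the partial sums of $\sum\gamma_k$ are bounded. Since $0<1+\gamma_k\le\exp\gamma_k$ for large $k$, the first identity bounds $|\det H_k|$. ∎

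### 3.3. The restart cannot be replaced by a skip

Suppose that, as printed in [3], one sets $H_{k+1}=H_k$ when $(s^k)^TH_ky^k=0$. The proof above still shows that part 1 of Theorem 2 implies parts 2 and 3. However, parts 1 and 3 can both fail.

**Example.** Let $T$ be the subdifferential of the indicator function of $\{0\}\subset\mathbb R^2$, and let $\lambda_k=1$. Then $\bar z=0$, $J=0$ and $D(z)=-z$. Put

$$p=(1,0)^T,\quad g=(1,1)^T,\quad \beta_0=0,\quad\beta_j=4^{-j}\ (j\ge1),\quad\alpha_j=\frac{\beta_{j+1}-\beta_j}{1+\beta_j}.$$

Let $t_0=2$ and $t_{j+1}=2\alpha_jt_j$. Prescribe the steps and iterates by

$$s^0=(-1,1)^T,\qquad s^{2j+1}=t_jg\ \ (j\ge0),\qquad s^{2j}=t_jp\ \ (j\ge1),\qquad z^k=-\sum_{i\ge k}s^i.$$

With $u^k,v^k,\gamma_k$ as above, $\gamma_0=0$, $\gamma_{2j+1}=\alpha_j\in[-\frac14,\frac14]$, and $\gamma_{2j}=1$ for $j\ge1$. Starting from $H_0=I$, let $H_{k+1}=H_k$ if $\gamma_k=1$, and $H_{k+1}=(I+v^k(u^k)^T)H_k$ otherwise. Finally, set $w^k=H_k^{-1}s^k$.

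This is a run of the skipping rule. If $\gamma_k=1$, then $(s^k)^TH_ky^k=(s^k)^T(s^k-s^{k+1})=0$. Otherwise $s^k-H_ky^k=s^{k+1}/(1+\gamma_k)$ and $(s^k)^TH_ky^k=\|s^k\|^2/(1+\gamma_k)\ne0$, so (5) holds.

The matrix $H_1=\begin{pmatrix}0&1\\-1&2\end{pmatrix}$ satisfies $H_1g=g$ and $H_1(p+g)=p$. Induction, using $g^Tp=1$, gives $H_{2j}=H_{2j+1}=(I+\beta_jpg^T)H_1$ for $j\ge1$. Consequently,

* $w^{2j}$ and $-z^{2j}$ are both of the form $t_j\big(p+g+O(4^{-j})\big)$;
* $w^{2j+1}$ and $-z^{2j+1}$ are both of the form $t_j\big(g+O(4^{-j})\big)$.

Thus $(\mathcal L)$ holds with $\delta_k=\|w^k+z^k\|/\|w^k\|=O(2^{-k})$. Moreover $q_{2j+1}\to0$ and $q_{2j}\to\sqrt{2/5}$. All hypotheses of [3, Theorem 2] hold, but infinitely many updates are skipped and the convergence is not superlinear.

## 4. Application to the Chen–Fukushima algorithm

Let $f:\mathbb R^n\to\mathbb R$ be convex, $T=\partial f$ and $\lambda_k\equiv\lambda$. By [14], the minimum in

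$$f_\lambda(z)=\min_x\big\{\lambda f(x)+\tfrac12\|x-z\|^2\big\}$$

is attained at $z+D(z)$, and $f_\lambda$ has the $1$-Lipschitz gradient $-D$.

### 4.1. Statement of the algorithm

We record only those features of the algorithm of [5], as modified in [3, Sect. 4], that the proof uses. Fix $\rho\in(0,1)$, $\kappa\in(0,\rho/2)$ and $M\ge f(z^0)$. In the notation of [3], $\kappa=(\rho-\hat\epsilon)/2$. Iteration $k$ proceeds as follows.

1. A bundle procedure finds a convex function $m_k\le f$ such that the minimizer $z^k+w^k$ of $\lambda m_k(x)+\frac12\|x-z^k\|^2$ satisfies
$$f(z^k+w^k)\le m_k(z^k+w^k)+\frac{\delta_k^2}{2\lambda}\|w^k\|^2 .$$
2. Let $\hat H_k$ be obtained from $\hat H_0=I$ by symmetric updating with the pairs $(s^i,y^i)$, $i<k$. Put $H_k=\hat H_k$ if $\|(\hat H_k-I)w^k\|\le\kappa\|w^k\|$, and $H_k=I$ otherwise.
3. If $k\ge1$, $\|w^k\|\le\rho\eta_k$ and $f(z^k+H_kw^k)\le M$, put $\tau_k=1$ and $\eta_{k+1}=\|w^k\|$. Otherwise a line search selects $\tau_k\in(0,1]$, and $\eta_{k+1}=\eta_k$, except that $\eta_1=\|w^0\|$.
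4. Put $z^{k+1}=z^k+w^k+\tau_k(H_k-I)w^k$.

### 4.2. Superlinear convergence with BFGS updating

The next result contains [3, Theorem 7]. The proof given there uses the equality $\|\hat H_kJ\hat H_k^{-1}\|=\|J\|$, which does not hold for general positive definite $\hat H_k$. We sum over future steps instead.

**Theorem 3.** *Suppose that $\partial f$ satisfies (H1), that $\lambda>\|J\|/\kappa$ and $\sum_k\delta_k^2<\infty$, and that the algorithm generates an infinite sequence with $z^k\ne\bar z$ for all $k$. Then (H2)–(H4) hold, and for all large $k$ we have $(y^k)^Ts^k>0$, $\tau_k=1$ and $H_k=\hat H_k$. The sequences $\{\|H_k\|\}$ and $\{\|H_k^{-1}\|\}$ are bounded, and $z^k\to\bar z$ superlinearly.*

*Proof.* Hypothesis (H4) is clear. As in [3, Proposition 2], strong convexity and Step 1 give

$$f_\lambda(z^k)+\tfrac12\|w^k-D(z^k)\|^2\le\lambda f(z^k+w^k)+\tfrac12\|w^k\|^2\le f_\lambda(z^k)+\tfrac12\delta_k^2\|w^k\|^2 .$$

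This is (H2). It also shows that $w^k\ne0$, since $D(z^k)\neq0$.

*Linear convergence.* Since $\|s^k-w^k\|\le\kappa\|w^k\|$ and $\kappa<\frac12$, we have $\|s^k-D(z^k)\|\le\frac12\|D(z^k)\|$ for large $k$. The Lipschitz bound on $\nabla f_\lambda$ then gives

$$f_\lambda(z^{k+1})-f_\lambda(z^k)\le\tfrac12\|s^k-D(z^k)\|^2-\tfrac12\|D(z^k)\|^2\le-\tfrac38\|D(z^k)\|^2 .$$

As $f_\lambda\ge\lambda f(\bar z)$, it follows that $D(z^k)\to0$, and $z^k\to\bar z$ by (7). Lemma 1(a) now yields

$$e^{k+1}=(s^k-w^k)-Jw^k/\lambda+o(\|w^k\|),$$

so $\|e^{k+1}\|\le(2\kappa+o(1))\|w^k\|$. Since $(1-\delta_k)\|w^k\|\le\|e^k\|$ and $2\kappa<\rho$, for large $k$ we obtain

$$\|e^{k+1}\|\le\rho\|e^k\|,\qquad\|w^{k+1}\|\le\rho\|w^k\|. \tag{10}$$

In particular, (H3) holds.

*Unit steps.* We have $f(z^k+H_kw^k)\to f(\bar z)<M$ and $w^k\to0$. The test in Step 3 is therefore passed infinitely often, for otherwise $\eta_k$ would eventually be a positive constant. By (10), once it is passed at a large index, it is passed at all later ones.

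*Acceptance of $\hat H_k$.* By (3) and (7), $G$ is the derivative of $\nabla f_\lambda$ at $\bar z$. Hence $G$ and $J$ are symmetric, and Lemmas 1(b) and 2 apply to $B_k:=\hat H_k^{-1}$. They show that $(y^k)^Ts^k>0$ for large $k$, that $B_k$ and $\hat H_k$ are bounded, and that $B_{k+1}-B_k\to0$. So for each fixed $i\ge0$,

$$(B_k-G)s^{k+i}=(B_k-B_{k+i+1})s^{k+i}+(y^{k+i}-Gs^{k+i})=o(\|e^k\|).$$

Now $e^k=-\sum_{i\ge0}s^{k+i}$, and $\|s^{k+i}\|\le2\rho^i\|e^k\|$ for large $k$ by (10). Dominated convergence gives $(B_k-G)e^k=o(\|e^k\|)$. By Lemma 1(a), $w^k=-B_ke^k+o(\|e^k\|)$, and so

$$\hat H_kw^k=-e^k+o(\|e^k\|)=w^k+Jw^k/\lambda+o(\|w^k\|).$$

Since $\|J\|/\lambda<\kappa$, Step 2 selects $H_k=\hat H_k$ for all large $k$. From then on $B_ks^k=w^k$, and Lemma 1(c) completes the proof. ∎
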